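# Predictive State Representations without Division

Claude

*Autonomous unpublished manuscript*

## Abstract

Updating a predictive state representation (PSR) normally requires dividing by the probability of the latest observation. Rudary and Singh found that in deterministic systems the division disappears and the update is linear. We ask which stochastic systems can be predicted exactly without dividing. We show that if the one-step predictions of a finite POMDP are computed by any algorithm built from finitely many real constants, addition, subtraction, multiplication and branching, then they are computed by a linear recurrence with a linear readout. For POMDPs with rational parameters, this happens exactly when only finitely many primes divide the denominators of the predictions, and it is decidable. With invertible transitions and positive observation probabilities, it happens exactly when there are finitely many predictive states. The main tool is an extension of the Hadamard quotient theorem from linear recurrence sequences to weighted automata.

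## 1 Introduction

A PSR describes the state of a controlled system by the predictions of some tests [2]. Even a linear PSR has a nonlinear update, because Bayes' rule divides one prediction by another. Rudary and Singh [1] introduced *e-tests*, which specify a sequence of actions and only the last observation. They showed that e-tests give a PSR for every deterministic system. They also remarked that this PSR, although nonlinear in general, has a linear update: the denominator in Bayes' rule is always 1.

How much of this depends on determinism? We ask which finite partially observable Markov decision processes (POMDPs) can be predicted with no division at all, and whether other nonlinear operations can take its place. Throughout, predictions must be exact at every possible history, and division is forbidden in the readout as well as in the update.

The question has a counterpart for linear recurrent networks. Siems et al. [3] observe that such networks can track beliefs when the system is deterministic or when observations reveal the whole state. They give evidence that partial observations are an obstacle. Zhao et al. [4] study linear recurrences on logits, whose softmax readout lies outside our setting. Bell and Smertnig [8] decide whether a weighted automaton is determinizable, which here amounts to having finitely many predictive states. That condition is sufficient for a linear update, but it is not necessary.

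We give necessary and sufficient conditions for every finite POMDP, and a decision procedure when the parameters are rational. The conditions show that polynomial and ReLU recurrent networks predict no POMDP exactly that a linear one cannot. Our argument starts from the Hadamard quotient theorem of Pourchet and van der Poorten [5, 6], which concerns sequences, and extends it to functions of words. The case of numerator 1 follows from Bell and Smertnig's theorem on Pólya series [7]. We know of no earlier statement of the general case.

We first review the models, introduce conditional e-tests and prove the quotient theorem. We then apply it to POMDPs, derive its structural consequences, and finish with two examples.

## 2 Models and Their Updates

**POMDPs** A finite POMDP has finite sets of states, actions $\mathcal A$ and observations $\mathcal O$. Let $\Sigma=\mathcal A\times\mathcal O$. For $\sigma=ao$, put $M_\sigma=T^aO^{a,o}$, where $T^a$ is the transition matrix and $O^{a,o}$ is the diagonal matrix of observation probabilities. Matrices act on row vectors, and $M_w$ is the product along a word $w\in\Sigma^*$. With initial belief $b$, define
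$$P(w)=bM_w\mathbf 1,\qquad p(u|h)=\frac{P(hu)}{P(h)}.$$
A history $h$ is *possible* if $P(h)>0$. For impossible $h$ we set $p(u|h)=0$. The function $p(\cdot|h)$ is the *predictive state*, and the numbers $p(\sigma|h)$ are the *one-step predictions*.

The support of $bM_{h\sigma}$ is determined by $\sigma$ and the support of $bM_h$. The supports therefore form a finite deterministic automaton, the *support automaton*, which recognizes the possible histories.

**Updates** A system has a *linear update* of size $d$ if there are row vectors $z(h)\in\mathbb R^d$, matrices $N_\sigma$ and column vectors $m_\sigma$ such that
$$z(h\sigma)=z(h)N_\sigma,\qquad p(\sigma|h)=z(h)m_\sigma \tag{1}$$
for all possible $h$. Affine updates are covered by adding a constant coordinate.

A *division-free predictor* is an algorithm that reads a possible history and outputs its one-step predictions. It forms numbers from integers and finitely many real constants using $+$, $-$ and $\times$. It may branch on comparisons, and its time and memory are unlimited. Recurrent networks with polynomial or ReLU activations are examples.

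**Rational series** A function $f:\Sigma^*\to\mathbb R$ is a *rational series*, or is computed by a weighted automaton, if $f(w)=\alpha\mu(w)\beta$ for vectors $\alpha,\beta$ and a monoid morphism $\mu$ into square matrices. We use three standard facts [11]:

- Rational series include the indicators of regular languages and are closed under sums and pointwise products.
- A function $f$ is a rational series if and only if its Hankel matrix $(f(hu))_{h,u}$ has finite rank.
- Equality is decidable for series given by matrices over $\mathbb Q$.

A sequence is *linearly recurrent* if it eventually satisfies a linear recurrence with constant coefficients. Equivalently, it eventually equals an *exponential polynomial* $\sum_\gamma c_\gamma(s)\gamma^s$, a finite sum with nonzero complex *bases* $\gamma$ and polynomial coefficients $c_\gamma$. This expression is determined by its values at large $s$.

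**Lemma 1** (Hadamard quotient theorem [5, 6]) *Let $F$ and $G$ be linearly recurrent sequences over a field of characteristic zero, with $G$ nowhere zero. If all the values $F(s)/G(s)$ lie in a finitely generated ring, then $F/G$ is linearly recurrent.*

## 3 Conditional e-tests

An e-test ignores its intermediate observations. A *conditional e-test* conditions on them. It is a pair $(u,\sigma)\in\Sigma^*\times\Sigma$, and its prediction at $h$ is $p(\sigma|hu)$. In a deterministic system this is the prediction of an ordinary e-test whenever $hu$ is possible.

**Lemma 2** *A finite POMDP has a linear update if and only if every function $h\mapsto p(\sigma|h)$ is a rational series. In that case $z(h)$ can be taken to be the prediction vector of finitely many conditional e-tests. If the POMDP has rational parameters, the update can be taken over $\mathbb Q$.*

**Proof** Given Equation 1, $p(\sigma|h)$ is the product of $z(\varepsilon)N_hm_\sigma$ and the indicator of the possible histories, where $\varepsilon$ is the empty word. It is therefore a rational series.

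Conversely, suppose these series are rational. Then the functions $h\mapsto p(\sigma|hu)$ span a finite-dimensional space. Choose a basis among them, and let $z(h)$ list its values. The space contains each $p(\sigma|\cdot)$ and is closed under the substitution $h\mapsto h\tau$ for $\tau\in\Sigma$. This gives Equation 1. If the predictions are rational numbers, the coefficients solve linear equations over $\mathbb Q$. □

So we need to know when a quotient of two rational series is again a rational series. We treat a single repeated word first.

### 3.1 Repeating one word

Let $\Lambda\subset\mathbb C^*$ be a finitely generated torsion-free group, with basis $\gamma_1,\dots,\gamma_r$. The exponential polynomials with bases in $\Lambda$ form a ring
$$\mathcal R(\Lambda)\cong\mathbb C[s,x_1^{\pm1},\dots,x_r^{\pm1}],\qquad x_i=\gamma_i^s .$$
It is an integral domain whose units are the functions $c\gamma^s$, with $c\neq0$ and $\gamma\in\Lambda$.

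Given an $n\times n$ matrix $N$, let $\Lambda_0$ be the group generated by its nonzero eigenvalues. Define the *period* $k$ of $N$ to be the order of the torsion subgroup of $\Lambda_0$. The group $\Lambda_0^k$ of $k$th powers is torsion-free, and we write $\mathcal R_N=\mathcal R(\Lambda_0^k)$.

**Lemma 3** *There is a finite-dimensional subspace $\mathcal R'_N\subset\mathcal R_N$ with the following property. Let*
$$F(s)=\alpha N^{j+ks}\beta,\qquad G(s)=\alpha'N^{j+ks}\beta',$$
*where $j\ge n$, or $j\ge0$ if $N$ is invertible. Suppose $G(s)\ne0$ for all $s\ge0$. Then $F,G\in\mathcal R_N$, and $F/G$ is linearly recurrent if and only if $G$ divides $F$ in $\mathcal R_N$. In that case $F/G\in\mathcal R'_N$.*

**Proof** By the Jordan form, $F$ and $G$ lie in $\mathcal R_N$ and have degree less than $n$ in $s$. Their exponents in the $x_i$ lie in an interval $[-c,c]$ that depends only on $N$. If $G$ divides $F$, the quotient is linearly recurrent.

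Conversely, suppose $F/G$ eventually equals an exponential polynomial $Q$. Then $F=GQ$ identically. Split $Q$ according to the cosets of $\Lambda_0^k$ in which its bases lie. Multiplication by $G$ preserves each coset, so it kills every part outside the trivial coset. Each such part is an exponential times an element of the domain $\mathcal R_N$, and hence is zero. Thus $Q\in\mathcal R_N$, and $Q(s)=F(s)/G(s)$ for every $s\geq0$.

Highest and lowest exponents in each variable add under multiplication. So $Q$ has degree less than $n$ in $s$ and exponents in $[-2c,2c]$. These bounds define $\mathcal R'_N$. □

### 3.2 A few loops are enough

Write $v_1^*\cdots v_m^*$ for the set of words $v_1^{t_1}\cdots v_m^{t_m}$ with all $t_i\ge0$. The next lemma lets us test polynomial identities on one such set. Its proof adapts the methods used to compute Zariski closures of matrix groups [10] and semigroups [9].

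**Lemma 4** *For every morphism $\mu$ from $\Sigma^*$ to complex $n\times n$ matrices, there are words $v_1,\dots,v_m$ such that $\mu(v_1^*\cdots v_m^*)$ is Zariski dense in $\Gamma=\mu(\Sigma^*)$.*

**Proof** Call a set of matrices *tame* if it lies in the Zariski closure of some $\mu(v_1^*\cdots v_m^*)$. Finite subsets of $\Gamma$ are tame. Concatenating lists of words shows that finite unions and products of tame sets are tame. We must show that $\Gamma$ is tame.

*Step 1: groups.* Call $E\in\Gamma$ *stable* if $\operatorname{rank}E^2=\operatorname{rank}E>0$. The matrices with the same kernel and image as $E$ then form a group $H(E)\cong GL(\operatorname{im}E)$. We claim that the subgroup generated by $S=\Gamma\cap H(E)$ is tame.

In this step, take closures inside $H(E)$. A closed subsemigroup of an algebraic group is a subgroup, so the closure $\mathbf G$ of $S$ is an algebraic group. It suffices to show that $\mathbf G$ is tame.

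The eigenvalues of any $X\in S$ lie in an extension of degree at most $n!$ of the finitely generated field containing the entries of $\mu$. Roots of unity in such extensions have bounded order. Hence there is one integer $k\geq1$ such that, for every $X\in S$, the nonzero eigenvalues of $X^k$ generate a torsion-free group.

Let $C_X$ be the closure of $\{X^{ks}:s\ge1\}$. This is a tame group. It is irreducible, because polynomials evaluated at $X^{ks}$ lie in a domain $\mathcal R(\Lambda)$.

Among the closures of finite products of the groups $C_X$, choose one, $C$, of largest dimension. It is tame and irreducible, and it contains the identity of $H(E)$. Maximality gives $CX^k\subseteq C$ for every $X\in S$, and hence, by density, for every $X\in\mathbf G$. The $k$th power map is dominant on the identity component $\mathbf G^0$, since its differential at the identity is multiplication by $k$. Therefore $\mathbf G^0\subseteq C$. Each of the finitely many cosets of $\mathbf G^0$ meets $S$, so $\mathbf G$ is tame.

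*Step 2: cutting a product into blocks.* Let $\Gamma_r$ consist of the elements of $\Gamma$ of rank at least $r$. We show that $\Gamma_r$ is tame by downward induction, starting from $\Gamma_{n+1}=\emptyset$. It suffices to reach $r=1$, since only the zero matrix can then remain.

Suppose $\Gamma_{r+1}$ is tame. Then so is $\mathcal Y=(\Gamma_{r+1}\cup\{I\})\mu(\Sigma)$. Given a word whose matrix has rank $r$, repeatedly remove the shortest nonempty prefix of rank at most $r$. This factors the matrix as $Y_1\cdots Y_LY'$, where each $Y_i\in\mathcal Y$ has rank exactly $r$ and $Y'\in\Gamma_{r+1}\cup\{I\}$.

The $r$th exterior power of a rank-$r$ matrix has rank one. Consequently, a product of rank-$r$ matrices has rank $r$ exactly when all products of adjacent factors do. Write $\bigwedge^rY_i=c_i\rho_i$, a column times a row. Then $\rho_ic_{i+1}\ne0$ for $i<L$.

Cut $Y_1\cdots Y_L$ into blocks from left to right. A block starting at $i$ ends at the last $j\ge i$ with $\rho_jc_i\ne0$, or at $i$ if there is no such $j$. Each block is then a single factor or is stable.

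Let block $t$ run from $i_t$ to $j_t$. The row $\rho_{j_t}$ kills $c_{i_1},\dots,c_{i_{t-1}}$ but does not kill $c_{i_{t+1}}$. So $c_{i_1},c_{i_3},c_{i_5},\dots$ are linearly independent, and there are at most $2\binom nr$ blocks. It remains to put all the stable blocks in one tame set.

*Step 3: stable blocks.* Choose a finite set $\mathcal F$ of rank-$r$ elements of $\Gamma$ such that any polynomial of degree at most $4r$ that vanishes on $\mathcal F$ vanishes on all rank-$r$ elements of $\Gamma$. This is possible because those polynomials form a finite-dimensional space.

Let $B=Y_i\cdots Y_j$ be a stable block with $j>i$. At $E=B$, the matrices $E^2$, $EB$ and $BE$ all have rank $r$. Choose an $r\times r$ minor of each that is nonzero there. Their product has degree at most $4r$ in $E$, so the three matrices also have rank $r$ for some $E\in\mathcal F$. Fix this $E$, which is stable.

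In the same way, there are $U,V\in\mathcal F$ for which $Y_iUE$ and $EVY_j$ have rank $r$. The witnesses in $\Gamma$ are $U=Y_{i+1}\cdots Y_j$ and $V=Y_i\cdots Y_{j-1}$.

The matrix $Y_iUE$ has kernel $\ker B$ and image $\operatorname{im}E$. The matrix $EVY_j$ maps $\operatorname{im}E$ isomorphically onto $\operatorname{im}B$. Hence
$$B=(Y_iUE)\,Z\,(EVY_j)\quad\text{for some }Z\in H(E).$$
Multiplying on both sides by $E$ gives
$$EBE=(EY_iUE)\,Z\,(EVY_jE).$$
The left side has rank $r$, so both bracketed factors do too. All three belong to $\Gamma\cap H(E)$. Thus $Z$ lies in the tame group of Step 1. Since $Y_i,Y_j\in\mathcal Y$ and $E,U,V\in\mathcal F$, all such blocks lie in a finite union of products of tame sets. □

### 3.3 Quotients of rational series

**Theorem 1** *Let $f,g:\Sigma^*\to\mathbb R$ be rational series with $g$ nowhere zero, and let $q=f/g$. The following are equivalent:*

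1. *$q$ is a rational series.*
2. *The values of $q$ lie in a finitely generated subring of $\mathbb R$.*
3. *For all words $y,v,u$, the sequence $t\mapsto q(yv^tu)$ is linearly recurrent.*

**Proof** For 1 ⇒ 2, take the ring generated by the entries of a representation of $q$. Lemma 1 gives 2 ⇒ 3.

Assume 3. By taking a direct sum, represent $f$ and $g$ with one morphism $\mu$, of dimension $n$. Take $v_1,\dots,v_m$ from Lemma 4, and let $k_l$ be the period of $\mu(v_l)$.

Apply Lemma 3 on each progression $j+k_ls$ with $n\le j<n+k_l$, and allow arbitrary values at $t<n$. This puts all the sequences $t\mapsto q(yv_l^tu)$ in one finite-dimensional space $\mathcal H_l$, independent of $y$ and $u$.

For a word $u$, define
$$q_u(t_1,\dots,t_m)=q(v_1^{t_1}\cdots v_m^{t_m}u).$$
Every slice of $q_u$ in the variable $t_l$ belongs to $\mathcal H_l$. A finite-dimensional space of functions has an interpolation formula $\phi=\sum_i\phi(\tau_i)\phi_i$, with fixed points $\tau_i$ and fixed $\phi_i$ in the space. Applying this formula in each variable in turn gives
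$$q_u\in\mathcal H_1\otimes\cdots\otimes\mathcal H_m. \tag{2}$$

Let $D$ be the dimension of this tensor product. Any $D+1$ words $u_0,\dots,u_D$ then satisfy a nontrivial relation
$$\sum_i\lambda_i\,q(hu_i)=0\quad\text{for all }h\in v_1^*\cdots v_m^*.$$
Multiplying by $\prod_i g(hu_i)$ turns this into a polynomial identity in the entries of $\mu(h)$. By Lemma 4 the identity holds for every word $h$. Since $g$ is nowhere zero, so does the original relation. The Hankel matrix of $q$ therefore has rank at most $D$. □

## 4 POMDPs that Need No Division

**Theorem 2** *For a finite POMDP, the following are equivalent:*

*(a) It has a linear update.*

*(b) It has a division-free predictor.*

*(c) Its one-step predictions lie in a finitely generated subring of $\mathbb R$.*

*(d) For all words $y,v,u$ and all $\sigma\in\Sigma$, the sequence $t\mapsto p(\sigma|yv^tu)$ is linearly recurrent.*

*If the parameters are rational, these hold if and only if only finitely many primes divide the reduced denominators of the one-step predictions.*

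**Proof** Equation 1 is a division-free predictor, so (a) implies (b). The outputs of such a predictor lie in the ring generated by its constants, so (b) implies (c).

Put $f(h)=P(h\sigma)$, and let $g$ be $P$ plus the indicator of the impossible histories. Both are rational series, $g$ is nowhere zero, and $f(h)/g(h)=p(\sigma|h)$. Theorem 1 and Lemma 2 give (c) ⇒ (d) ⇒ (a).

With rational parameters, Lemma 2 gives an update over $\mathbb Q$. Its outputs lie in $\mathbb Z[1/K]$ for some integer $K$. Conversely, this ring is finitely generated. □

Condition (d) says that a failure can always be seen by repeating a single word. This yields an algorithm.

**Theorem 3** *Given a finite POMDP with rational parameters, one can decide whether it has a linear update, and construct one if it does.*

**Proof** Run two searches in parallel. The first enumerates updates over $\mathbb Q$ and tests whether
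$$P(h)\cdot z(\varepsilon)N_hm_\sigma=P(h\sigma)$$
for all $h$ and $\sigma$. This is an equality of rational series.

The second enumerates $y,v,u,\sigma$ and looks for a violation of (d). A sequence is linearly recurrent exactly when its restrictions to the residue classes modulo $k$ are. So Lemma 3 reduces this test to divisibility of Laurent polynomials with algebraic coefficients. The period and a basis of $\Lambda_0^k$ can be computed, because the lattice of multiplicative relations among given algebraic numbers is computable [12].

By Theorem 2 and Lemma 2, exactly one of the searches succeeds. □

### 4.1 The past can affect only a few predictions

A POMDP with a linear update may have infinitely many predictive states. Apart from a finite summary, however, its past affects only boundedly many factors in the probability of any future.

**Theorem 4** *Suppose a finite POMDP has a linear update. Then there are an integer $K$ and a partition of the possible histories into finitely many classes with the following property. If $h$ and $h'$ are in the same class, then for any word $\sigma_1\cdots\sigma_L$, the numbers*
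$$p(\sigma_i|h\sigma_1\cdots\sigma_{i-1})\quad\text{and}\quad p(\sigma_i|h'\sigma_1\cdots\sigma_{i-1})$$
*differ for at most $K$ indices $i$.*

**Proof** Let $\mu$, of dimension $n$, be the direct sum of $M$ and the transition matrices of the support automaton. Take $v_1,\dots,v_m$ from Lemma 4, and let $k_l$ be the period of $\mu(v_l)$.

Divide the exponent vectors $(t_1,\dots,t_m)$ into finitely many *boxes*. In a box, each $t_l$ is either fixed below $n$ or runs through a progression $j_l+k_ls_l$ with $j_l\ge n$. Assign each possible history $h$ to a box whose matrices have $\mu(h)$ in their Zariski closure. These are the classes.

Fix a box with a nonempty class, and write $h(s)$ for its words. The entries of $\mu(h(s))$ lie in the tensor product $\mathcal R$ of the rings $\mathcal R_{\mu(v_l)}$ for the free coordinates. This ring is again a domain, so its $\{0,1\}$-valued elements are constant. The state of the support automaton is therefore constant on the box, and by closure on the class. In particular, a continuation is possible throughout the box and class, or nowhere in them. Once it becomes impossible, the predictions in the statement are zero. So we may assume that $\sigma_1\cdots\sigma_L$ is possible.

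Put $F_i(s)=P(h(s)\sigma_1\cdots\sigma_i)$ and $Q_i=F_i/F_{i-1}$. By (d), Lemma 3 and the interpolation argument for Equation 2, we have $Q_i\in\mathcal R$. If $Q_i$ is a constant $c$, then $F_i=cF_{i-1}$ is a linear identity in $\mu(h(s))$. It extends to the whole class, so the $i$th prediction is constant there. It remains to bound the number of nonconstant $Q_i$.

Define the *width* of a nonzero element of $\mathcal R$ as the sum of its degrees in the $s_l$ and the ranges of its exponents in the Laurent variables. Width adds under multiplication and vanishes only on units. All the $F_i$ lie in a fixed finite-dimensional space, so their widths are bounded. Hence only boundedly many $Q_i$ are not units.

Next, let $|F|_l$ be the largest modulus of a base of $s_l$ occurring in $F$. This is multiplicative, because the parts of largest modulus have nonzero product in the domain $\mathcal R$. A bounded exponential polynomial has no base of modulus greater than 1, so $|Q_i|_l\le1$. A nonconstant unit with values in $(0,1]$ has positive real bases, and so has $|Q_i|_l<1$ for some $l$. Finally, $|F_i|_l$ takes at most $n$ values. Hence at most $mn$ of the $Q_i$ are nonconstant units. □

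For example, consider listening in the tiger problem [13], with accuracy strictly between $1/2$ and $1$. After $t$ reports of "left," the probability of another is strictly increasing in $t$. Two of these histories would share a class, yet their predictions differ along the entire continuation of "left" reports. The tiger problem therefore has no division-free predictor.

### 4.2 Nonsingular systems must be finite-state

Call a POMDP *nonsingular* if every $T^a$ is invertible and all observation probabilities are positive.

**Theorem 5** *A nonsingular finite POMDP has a division-free predictor if and only if it has finitely many predictive states. If, in addition, some product of the $T^a$ has all entries positive, this happens only when its predictions do not depend on the history.*

**Proof** Finitely many predictive states give a linear update with one coordinate for each state.

Conversely, suppose the conditions of Theorem 2 hold. Every history is possible. Fix words $y$ and $v$, let $k$ be the period of $M_v$, and put
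$$F_u(s)=P(yv^{ks}u)\in\mathcal R_{M_v}.$$
The ratio $F_{uw}/F_u$ is a product of one-step predictions, so it is linearly recurrent. By Lemma 3, $F_u$ divides $F_{uw}$ for all $u$ and $w$. In particular, $F_\varepsilon$ divides $F_u$.

By Cayley–Hamilton, $M_u^{-1}$ is a linear combination of nonnegative powers of $M_u$. So $F_\varepsilon$ is a linear combination of $F_u,F_{uu},F_{uuu},\dots$, and $F_u$ also divides $F_\varepsilon$. Their ratio is thus a unit:
$$p(u|yv^{ks})=c_u\gamma_u^s,\qquad c_u=p(u|y)>0.$$
For each action $a$ we have $\sum_oc_{uao}\gamma_{uao}^s=c_u\gamma_u^s$. Distinct exponentials are linearly independent and the coefficients are positive, so $\gamma_{uao}=\gamma_u$ for all $o$. Since $\gamma_\varepsilon=1$, induction gives
$$p(\cdot|yv^{ks})=p(\cdot|y). \tag{3}$$

Take $v_1,\dots,v_m$ from Lemma 4, applied to $M$. By Equation 3, the words in $v_1^*\cdots v_m^*$ reach only finitely many predictive states. Reaching a given predictive state $\pi$ is a linear condition on $M_h$, namely
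$$bM_hM_u\mathbf 1=\pi(u)\,bM_h\mathbf 1\quad\text{for all }u.$$
A finite union of linear subspaces is Zariski closed. Hence every history reaches one of these states.

Under the additional assumption, some $M_v$ has all entries positive. By Perron–Frobenius, the belief after $yv^{ks}$ converges to a limit independent of $y$. Equation 3 then shows that $p(\cdot|y)$ is independent of $y$. □

### 4.3 Linear updates can be exponentially smaller than stochastic POMDPs

Our first example keeps the compression found in [1], although it is stochastic. Take the $k$-bit rotate register, with $k\ge2$ and all bits initially zero. Its actions rotate the register left, rotate it right, or flip the first bit. The first bit is observed after each action. Add an action that flips the second bit with probability $\eta\in(0,1/2)$.

Given any history, the bits are independent. Each action changes their means $x_1,\dots,x_k$ by an affine map, and observing $o$ replaces $x_1$ by $o$. So $(1,x_1,\dots,x_k)$ has a linear update. The e-test predictions span exactly the affine functions of these means, so $k+1$ ordinary e-tests can serve as the state.

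Repeating the new action produces infinitely many predictive states. The original actions can reach all $2^k$ configurations and read each one out. Thus the matrix of predictions $p(u|h)$ contains an identity matrix of order $2^k$, and every equivalent POMDP or linear PSR has size at least $2^k$.

### 4.4 Linear updates can be arbitrarily larger than POMDPs

In deterministic systems, the e-test representation is never larger than the POMDP [1]. No bound of this kind holds for linear updates in general.

Fix $0<\kappa<\lambda<1$. Consider four states, starting in state 1, and three actions. *Ask* reports whether the state is in $\{3,4\}$, and *look* reports the state. Neither changes the state. *Wait* gives a fixed observation and has transition matrix
$$\begin{pmatrix}\kappa&\lambda-\kappa&0&1-\lambda\\0&\lambda&1-\lambda&0\\0&0&1&0\\0&0&0&1\end{pmatrix}.$$

**Lemma 5** *This POMDP has a linear update if and only if $\kappa=\lambda^m$ for an integer $m\ge2$. In that case every linear update has size at least $m$.*

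**Proof** Put $c=(1-\lambda)/(1-\kappa)$. From belief $(y,1-y,0,0)$, waiting $s$ times gives
$$\bigl(y\kappa^s,\ \ \lambda^s-y\kappa^s,\ \ 1-\lambda^s-yc(1-\kappa^s),\ \ yc(1-\kappa^s)\bigr).$$
A negative answer to *ask* returns a belief of the starting form, with $y$ replaced by $y(\kappa/\lambda)^s$. A positive answer, possible when $s\geq1$, gives $(0,0,1-y\theta_s,y\theta_s)$, where
$$\theta_s=c\,\frac{1-\kappa^s}{1-\lambda^s}.$$
Further waiting or asking leaves this belief unchanged. Looking gives a point mass.

Suppose $\kappa=\lambda^m$. Then $\theta_s=c\sum_{i<m}\lambda^{is}$, and all predictions lie in $\mathbb Z[\lambda,c]$. Theorem 2 gives a linear update. The number $\theta_s$ is the probability of seeing state 4 after $s$ initial waits and a positive answer. An update of size $d$ therefore makes this sequence satisfy a recurrence of order $d$. It has $m$ distinct bases, so $d\ge m$.

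Suppose instead that $\kappa$ is not an integer power of $\lambda$. In the expansion
$$\theta_s/c=\sum_{i\ge0}(\lambda^i)^s-\sum_{i\ge0}(\kappa\lambda^i)^s,$$
all the bases are distinct. Applying a recurrence multiplies each term by the value of the characteristic polynomial at its base. The largest surviving base would dominate for large $s$, so the polynomial must vanish at all of them. This is impossible, and (d) fails. □

The parameters that admit a linear update thus form infinitely many distinct curves $\kappa=\lambda^m$. No finite Boolean combination of polynomial equations and inequalities describes them, even with four states.

The example also shows that Theorem 4 has no converse. Group histories by their support. Along any future, two histories in the same group can differ only in the predictions for the first *ask* and the first *look*, whatever the values of $\kappa$ and $\lambda$.

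## 5 Conclusions and Future Work

We have characterized the finite POMDPs whose one-step predictions can be computed exactly without division. All of them have a linear update, with conditional e-tests as the state, and for rational parameters the property is decidable. The class includes stochastic systems with infinitely many predictive states and exponential compression. Among nonsingular POMDPs it contains only the finite-state ones.

Our decision procedure comes with no complexity bound. It also remains open how large the smallest linear update can be as a function of the bit length of a rational POMDP.
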